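# On the Control of Time Continuous Dynamic Contact Problems

Claude

*Autonomous unpublished manuscript*

Strong stationarity conditions for the distributed control of frictionless viscoelastic contact are known after discretization in time. We derive such conditions for the time continuous, unregularized problem. For a smooth contact boundary and regular data, they hold at every local minimizer, with no assumption on the contact set or on uniqueness of the state. The adjoint equation is understood by transposition. A two dimensional tracking problem shows that a weak interpretation is unavoidable: its adjoint state has infinite energy. For a dense set of loads, we recover finite energy at global minimizers.

**AMS MSC 2020:** 49J40, 49K20, 74M15

**Keywords:** dynamic contact, optimal control, strong stationarity, Kelvin–Voigt material

## 1 Introduction

We study the optimal control of a Kelvin–Voigt body that may hit a rigid obstacle. Contact is frictionless and obeys the Signorini condition for the displacement. Inertia is retained, time is not discretized, and the contact law is not regularized.

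Strong stationarity goes back to the work of Mignot and Puel on elliptic variational inequalities [11, 12]. Its characteristic feature is a sign condition for each of the two multipliers where the constraint is active but exerts no force. Müller and Schiela [14, Thm. 4.24] established it for a Newmark discretization of dynamic contact with fixed step size, see also [13], and left the time continuous case open. Their proof uses Lipschitz continuity and directional differentiability of the solution operator, with constants that depend on the step size.

For evolution variational inequalities, the closest results are those of Christof [6] on parabolic obstacle-type problems and of Brokate and Christof [4] on the scalar stop operator. Both again start from a directionally differentiable solution operator. For dynamic contact, weak solutions exist [1, 9, 15], but such an operator is not available. In related design problems for plates, optimal solutions have been obtained in [3], and optimality conditions after regularization in [2]. We know of no optimality system for the unregularized dynamic problem.

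This work has three results.

1. Every local minimizer satisfies a strong stationarity system in continuous time (Theorem 4.2). We require a Gâteaux differentiable cost, a smooth contact boundary and regular data (Assumption 2.1). The system contains both sign conditions and a complementarity relation that holds across the free boundary.
2. The literal analogue of [14, Thm. 4.24], with an adjoint state in $L^2(I,H^1)$, is false (Theorem 5.4). It fails at the unique minimizer of a two dimensional tracking problem with a smooth optimal state.
3. For a lower semicontinuous, coercive and differentiable cost and a dense set of loads, all global minimizers do have such an adjoint state, even on Lipschitz domains (Theorem 4.5).

We work with the set of all state–control pairs and construct straight lines in it. Explicit feasible variations were already used in [12]. Here they come from a lifting of boundary data and a commutator identity. Our conditions are necessary; we do not claim that they are equivalent to Bouligand stationarity.

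**Structure.** *Section 2* states the problem. *Section 3* treats compactness, regularity and variations of the states. *Section 4* contains the optimality conditions, *Section 5* the counterexample, and *Section 6* an outlook.

**Notation and Preliminaries.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\mathbf n$. Put $I=(0,T)$, $Q=I\times\Omega$ and $H=L^2(\Omega)^n$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $H^{r,s}=L^2(I,H^r)\cap H^s(I,L^2)$ for functions on $Q$ or on its lateral boundary. The tangent cone to a convex set $K$ at $y$ is $T_K(y)$. We use two known facts.

**(P1)** There is one extension operator that is bounded from $H^s(\Omega)$ to $H^s(\mathbb R^n)$ for $s=-1,0,1$ [16]. Hence $\|w\|^2\le C\|w\|_{H^1}\|w\|_{H^{-1}}$. Moreover, $L^2(I,H^1)\cap H^1(I,H^{-1})$ embeds continuously into $C(\bar I,L^2)\cap H^{1,1/2}(Q)$ and compactly into $L^2(Q)$.

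**(P2)** On a smooth part of the boundary, the trace maps $H^{1,1/2}$ boundedly into $H^{1/2,1/4}$. Every compactly supported $H^{1/2,1/4}$ function there is the normal derivative of an $H^{2,1}$ function with zero trace. For supports in a fixed compact set, this function can be chosen to depend linearly and boundedly on the datum [10, Ch. 4, Sec. 2].

## 2 Dynamic One Body Contact

We first fix the model, then its weak formulation and the control problem.

### 2.1 Modeling and Contact Condition

The boundary consists of a clamped part $\Gamma_D$, a relatively open contact part $\Gamma_C$ with $\operatorname{dist}(\Gamma_C,\Gamma_D)>0$, and the remainder $\Gamma_N$. Set
$$\Sigma=I\times\Gamma_C,\quad V=\{w\in H^1(\Omega)^n: w=0\text{ on }\Gamma_D\},\quad U=L^2(I,H),\quad \mathcal F=L^2(I,V^*).$$
The stress is $\sigma(y)=\mathbb E\nabla y+\mathbb V\nabla\dot y$. The forms
$$a(y,w)=\int_\Omega\mathbb E\nabla y:\nabla w,\qquad b(y,w)=\int_\Omega\mathbb V\nabla y:\nabla w$$
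are symmetric, bounded and coercive on $V$.

The contact normal is a measurable unit field $\nu$ on $\Gamma_C$, and $w_\nu=w\cdot\nu$. We assume that the initial gap is $\psi=\Psi_\nu$ for some $\Psi\in V$, and put
$$K=\{w\in V: w_\nu\le\psi\text{ a.e. on }\Gamma_C\}.$$
The data are $y_{ini}\in K$, $v_{ini}\in H$ and a load $f\in\mathcal F$. The following is used only where stated.

**Assumption 2.1** (Smooth Setting). *The surface $\Gamma_C$ and the field $\nu$ are $C^\infty$. The tensors $\mathbb E,\mathbb V$ and the field $\Psi$ are $C^\infty$ on $\Omega\cup\Gamma_C$. Further, $y_{ini}\in H^2(\Omega)^n$, and $f$ is the sum of a volume force $f_\Omega\in U$ and a traction in $L^2(I\times\Gamma_N)^n$.*

### 2.2 Second Order Dynamics

The state space is the Hilbert space
$$Y=\{y\in H^1(I,V):\ddot y\in L^2(I,H^{-1}(\Omega)^n)\}.$$
By (P1), $\dot y\in C(\bar I,H)$ for $y\in Y$. Let $Y_0$ be the subspace with $y(0)=\dot y(0)=0$, and let $W=\{z\in Y_0:\ddot z\in\mathcal F\}$ with its graph norm. A *test function* is a $w\in H^1(I,V)$ with compact support in $I$. For such $w$, define
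$$\langle Ly,w\rangle=\int_I -(\dot y,\dot w)+a(y,w)+b(\dot y,w)\,dt .$$
The linear equation $Ly=F$ is well posed for $F\in\mathcal F$ and initial values in $V\times H$ [8, Ch. XVIII]. In particular, $L:W\to\mathcal F$ is an isomorphism.

For $F\in\mathcal F$, let $S(F)$ be the set of all $y\in Y$ with initial values $(y_{ini},v_{ini})$ and values in $K$ such that the *contact force* $\lambda=F-Ly$ satisfies
$$\langle\lambda,w\rangle\le0\quad\text{for all test functions $w$ with }y(t)+w(t)\in K\text{ on }I. \tag{2.1}$$
Put $e=y-\Psi$, and call $g=-e_\nu$ the *gap*. We write $\lambda\ge0$ if $\langle\lambda,w\rangle\ge0$ whenever $w_\nu\ge0$. We write $\lambda\perp z$ if $\langle\lambda,\theta z\rangle=0$ for all $\theta\in C_c^\infty(I)$. If $\lambda\ge0$, then $\langle\lambda,w\rangle$ depends only on $w_\nu$.

Since $K-\Psi$ is a convex cone, the constraint and (2.1) are equivalent to
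$$g\ge0,\qquad\lambda\ge0,\qquad\lambda\perp e. \tag{2.2}$$
For one direction, test with $w_\nu\le0$ and with $w=\pm\theta e$, $|\theta|\le1$. For the other, apply $\lambda\ge0$ to $w+\theta e$, where $\theta\ge0$ equals one on the support of $w$.

### 2.3 Continuous Optimal Control Problem

For $J:Y\times U\to\mathbb R$ we consider
$$\min J(y,u)\quad\text{s.t.}\quad (y,u)\in Y\times U,\quad y\in S(f+u). \tag{2.3}$$
The minimum is taken over pairs, so $S(f+u)$ need not be a singleton. Local minimality refers to the norm of $Y\times U$. The main example is the tracking functional
$$J(y,u)=\tfrac12\|y-y_d\|_U^2+\tfrac\alpha2\|u\|_U^2,\qquad\alpha>0. \tag{2.4}$$

## 3 Solutions of the State Problem

Since minimizers may be arbitrary elements of $S(f+u)$, we need estimates for every solution, however it was constructed.

### 3.1 Existence and Compactness

The first lemma differentiates the complementarity condition by one-sided differences, a device found in [18].

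**Lemma 3.1** (A Priori Bound). *Every $y\in S(F)$ satisfies $\|y\|_Y\le C(1+\|F\|_{\mathcal F})$.*

*Proof.* Let $\theta\in C_c^\infty(I)$ with $0\le\theta\le1$. Put $y_h=y(\cdot-h)$ and $d_h=(y-y_h)/h$. For small $h>0$, the function $y-h\theta d_h$ has values in $K$, so $\langle Ly-F,\theta d_h\rangle\le0$. We have
$$2h(\dot y,\dot d_h)=\|\dot y\|^2-\|\dot y_h\|^2+\|\dot y-\dot y_h\|^2,$$
and (P1) gives
$$h^{-1}\int_I\theta\|\dot y-\dot y_h\|^2\le C\|\ddot y\|_{L^2(I,H^{-1})}\|\theta(\dot y-\dot y_h)\|_{L^2(I,V)}\to0 .$$
Letting $h\to0$, we obtain
$$\tfrac12\tfrac d{dt}\big(\|\dot y\|^2+a(y,y)\big)+b(\dot y,\dot y)\le\langle F,\dot y\rangle$$
in the sense of distributions. The energy is continuous on $\bar I$, so integration bounds $y$ in $H^1(I,V)$. Finally, $\lambda$ vanishes on $H_0^1$-valued test functions, which bounds $\ddot y$ in $L^2(I,H^{-1})$. ∎

**Lemma 3.2** (Compactness). *The set $S(F)$ is nonempty for all $F\in\mathcal F$. If $f_k\to f$ in $\mathcal F$, $u_k\rightharpoonup u$ in $U$ and $y_k\in S(f_k+u_k)$, then a subsequence of $(y_k)$ converges weakly in $Y$ to an element of $S(f+u)$.*

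*Proof.* Let $y\in Y$ have the prescribed initial values. Choose piecewise linear cutoffs $\chi_j\uparrow1$ on $I$ and put $\theta_j=(T-t)\chi_j$. Continuity of $\dot y$ and an integration by parts in the viscous term show that $\langle F-Ly,\theta_je\rangle$ converges to
$$\mathcal N(y,F)=\int_I(T-t)\big(\langle F,e\rangle+\|\dot y\|^2-a(y,e)\big)-(\dot y,e)-\tfrac12b(e,e)\,dt+c_0 ,$$
where $c_0$ depends only on the initial values and $\Psi$. If $g\ge0$ and $\lambda\ge0$, the numbers $\langle\lambda,\theta_je\rangle$ are nonpositive and nonincreasing. In that case, $\lambda\perp e$ is equivalent to $\mathcal N(y,F)\ge0$.

By Lemma 3.1, a subsequence of $(y_k)$ converges weakly in $Y$. The initial values and the two inequalities in (2.2) pass to the limit. By (P1), $y_k$ and $\dot y_k$ converge strongly in $U$. The remaining quadratic terms in $\mathcal N$ are concave, so $\mathcal N\ge0$ also passes to the limit.

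For existence, solve the penalized equation
$$\langle Ly_k-F,w\rangle+k\int_\Sigma((y_k)_\nu-\psi)^+w_\nu=0$$
by the contraction principle. Testing with $\dot y_k$ bounds $y_k$ in $Y$ and gives $((y_k)_\nu-\psi)^+\to0$ in $L^2(\Sigma)$. Also $F-Ly_k\ge0$ and $\mathcal N(y_k,F)\ge0$. The same limit argument applies. ∎

### 3.2 Regularity

We adapt the classical method of tangential difference quotients. Trace regularity for solutions obtained by penalization is studied in [15].

**Lemma 3.3** (Spatial Regularity). *Let Assumption 2.1 hold and $y\in S(f+u)$ with $u\in U$. Each point of $\Gamma_C$ is the center of a ball $B$ such that $y(t)$ is bounded in $H^2(\Omega\cap B)$, uniformly in $t$. The bound depends on the forces only through $\|f+u\|_{\mathcal F}$ and $\|f_\Omega+u\|_U$.*

*The gap $g$ is continuous on $\Sigma$. There is a nonnegative Radon measure on $\Sigma$, again denoted by $\lambda$ and supported in $\{g=0\}$, such that $\langle\lambda,w\rangle=\int w_\nu\,d\lambda$ whenever $w_\nu\in C_c(\Sigma)$.*

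*Proof.* Take a small ball that meets $\Gamma$ only in $\Gamma_C$. Let $\Phi_h$ be the flow of a smooth field that is compactly supported in this ball and tangent to $\Gamma$. Let $R$ be a smooth orthogonal matrix field on the ball with first column $\nu$ on $\Gamma_C$. Define $T_hw=R\,\big((R^\top w)\circ\Phi_h\big)$ in the ball and $T_hw=w$ elsewhere.

The $T_h$ form a group that preserves the cone $K-\Psi$. A change of variables gives, for $|h|\le1$,
$$\|T_hw-w\|\le C|h|\|w\|_V,\qquad |a(T_hw,w')-a(w,T_{-h}w')|\le C|h|\|w\|_V\|w'\|_V .$$
The second estimate also holds for $b$, and for $(\cdot,\cdot)$ with the norms of $H$.

Put $z=(T_h-1)e$, $M=\max_t\|z(t)\|_V$ and $w=(1-T_{-h})z=(T_h+T_{-h}-2)e$. By convexity, $\frac12\theta w$ is admissible in (2.1) for $0\le\theta\le1$. Letting $\theta$ approach the indicator function of $(0,t)$ gives
$$-\int_0^t a(y,w)+b(\dot y,w)\le\big[(\dot y,w)\big]_0^t-\int_0^t(\dot y,\dot w)+(f_\Omega+u,w).$$
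The left side equals $\int_0^ta(z,z)+b(\dot z,z)$ up to an error $O(|h|M)$. On the right, we use
$$\|w\|\le C|h|M,\qquad |(\dot y,\dot w)|\le \|\dot z\|^2+C|h|\|\dot y\|\|\dot z\|\le Ch^2\|\dot y\|_V^2 .$$
Since $\|z(0)\|_V\le C|h|$, it follows that $M^2\le C(h^2+|h|M)$. Thus $M\le C|h|$.

In coordinates that flatten the boundary, all second derivatives of $y$ except $\partial_n^2y$ therefore lie in $L^\infty(I,L^2)$ on a smaller ball. Put $m=\int_0^t\partial_n^2y$. Integrating the interior equation in time gives
$$\tilde V\dot m+\tilde Em\in L^\infty(I,L^2),\qquad m(0)=0,$$
with smooth matrices $\tilde V(x),\tilde E(x)$. The matrix $\tilde V$ is positive definite by the Legendre–Hadamard condition, which follows from coercivity of $b$. Variation of constants gives $\partial_n^2y=\dot m\in L^\infty(I,L^2)$. As $y\in C(\bar I,V)$, the bound holds for every $t$.

By interpolation, $y$ is continuous in time with values in $H^{7/4}(\Omega\cap B)$, which embeds into the continuous functions. Hence $g$ is continuous.

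Since $\lambda\ge0$, it induces a nonnegative distribution on $\Sigma$, that is, a Radon measure. The representation extends to $w_\nu\in C_c(\Sigma)$ by positivity and uniform approximation. If $\phi\in C_c^\infty(\Sigma)$ and $0\le\phi\le\theta(t)$, then $0\le\int\phi g\,d\lambda\le-\langle\lambda,\theta e\rangle=0$. ∎

### 3.3 Variations of the Boundary Data

Assumption 2.1 is in force in this subsection. Let $E$ be the space of compactly supported functions in $H^{1/2,1/4}(\Sigma)$, with the inductive limit topology. A vector $\xi\in E^n$ acts on test functions by $\int_\Sigma\xi\cdot w$, and a scalar $\eta\in E$ acts by $\int_\Sigma\eta w_\nu$. Further, set
$$D=\{z_\nu: z\in Y_0,\ Lz\in U\},\qquad\|\zeta\|_D=\inf\{\|Lz\|_U: z\in Y_0,\ Lz\in U,\ z_\nu=\zeta\}.$$
We will use $E$ for variations of the contact force and $D$ for variations of the normal displacement.

**Lemma 3.4** (Lifting). *For each $\xi\in E^n$ there is a $z^\xi\in Y_0$ that vanishes on $\Gamma$ and for small times and satisfies $Lz^\xi-\xi\in U$. For supports in a fixed compact set, $z^\xi$ and $Lz^\xi-\xi$ depend linearly and boundedly on $\xi$.*

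*If $w\in Y$ has compact support in $I\times(\Omega\cup\Gamma_C)$ and $\dot w\in H^{2,1}(Q)$, then $Lw\in U+E^n$ and $w_\nu\in D$. In particular, $C_c^\infty(\Sigma)$ embeds continuously into $D$.*

*Proof.* Define matrices on $\Gamma_C$ by $V_{\mathbf n}m=\mathbb V(m\otimes\mathbf n)\mathbf n$ and $E_{\mathbf n}m=\mathbb E(m\otimes\mathbf n)\mathbf n$. The first is positive definite. Solve
$$V_{\mathbf n}\dot m+E_{\mathbf n}m=\xi,\qquad m(0)=0 .$$
Then $\dot m\in H^{1/2,1/4}$. We may continue it by the differential equation and cut it off beyond $T$.

By (P2) there is a $w\in H^{2,1}(Q)$ with zero trace and $\partial_{\mathbf n}w=\dot m$. Multiply $w$ by a cutoff that equals one near the support of $\dot m$ and vanishes near $t=0$ and near $\Gamma\setminus\Gamma_C$. Then $z^\xi=\int_0^tw$ satisfies $\nabla z^\xi=m\otimes\mathbf n$ on $\Sigma$, so $\sigma(z^\xi)\mathbf n=\xi$. Green's formula gives the first claim.

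For the second claim, $\sigma(w)\in H^{1,1/2}(Q)$, so $\xi=\sigma(w)\mathbf n\in E^n$ by (P2). Thus $Lw-\xi\in U$ and $L(w-z^\xi)\in U$. ∎

The gap and the contact force of a solution need not lie in $D$ and $E$. The next lemma shows that they can nevertheless be varied together. Fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$ and $\int\rho=1$. We write $\rho_\varepsilon*$ for convolution in time with $\rho(\cdot/\varepsilon)/\varepsilon$, after extension by zero to $t<0$.

**Lemma 3.5** (Multiplication). *Let $y\in S(f+u)$ and $\phi\in C_c^\infty(\Sigma)$. There are $z\in Y_0$ and $v\in U$, both zero for small times, with*
$$z_\nu=-\phi g,\qquad Lz+\phi\lambda=v .$$
*For small $\varepsilon>0$, we have $\rho_\varepsilon*(\phi g)\in D$ and $\rho_\varepsilon*(\phi\lambda)\in E$.*

*Proof.* Extend $\phi$ smoothly with compact support in $I\times(\Omega\cup\Gamma_C)$, inside the region covered by Lemma 3.3. Then $\sigma(\phi e)=\phi\sigma(y)+\Xi$, where
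$$\Xi=\dot\phi\,\mathbb V\nabla e-\phi\,\mathbb E\nabla\Psi+\mathbb E(e\otimes\nabla\phi)+\mathbb V\partial_t(e\otimes\nabla\phi).$$
Lemma 3.3 and (P1) give $\Xi\in H^{1,1/2}(Q)$. For each test function $w$, the product rule yields
$$\langle L(\phi e),w\rangle-\langle Ly,\phi w\rangle=\int_Q\big(\ddot\phi e+2\dot\phi\dot e-\sigma(y)\nabla\phi-\operatorname{div}\Xi\big)\cdot w+\int_\Sigma\Xi\mathbf n\cdot w .$$
Also $\langle Ly+\lambda,\phi w\rangle=\int_Q\phi(f_\Omega+u)\cdot w$. With $\xi=\Xi\mathbf n\in E^n$, we conclude that
$$L(\phi e)+\phi\lambda-\xi\in U. \tag{3.1}$$
Take $z=\phi e-z^\xi$.

The function $\rho_\varepsilon*(\phi e)$ is smooth in time with values in $H^2$. The second part of Lemma 3.4 therefore applies to it and gives $\rho_\varepsilon*(\phi g)\in D$. Convolution commutes with $L$, so (3.1) then gives $\rho_\varepsilon*(\phi\lambda)\in U+E^n$. This functional annihilates all $w$ with $w_\nu=0$. Hence its volume part vanishes and its boundary part is parallel to $\nu$. ∎

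## 4 Optimal Control of the Time Continuous Problem

We now prove existence of minimizers, derive the optimality system and compare it with the time discrete one.

### 4.1 Existence of Optimal Controls

**Theorem 4.1** (Existence of Minimizers). *Let $J$ be weakly sequentially lower semicontinuous, and let $u$ be bounded on each sublevel set of $J$. Then (2.3) has a global minimizer for every $f\in\mathcal F$. The optimal value $\operatorname{val}(f)$ is lower semicontinuous on $\mathcal F$.*

*Proof.* Let $f_k\to f$, and let $(y_k,u_k)$ be feasible for $f_k$ with cost bounded above. By Lemma 3.2, a subsequence converges weakly to a pair that is feasible for $f$. Its cost is at most the limit inferior of the costs along that subsequence. Apply this first to a minimizing sequence with $f_k=f$, and then to minimizers for the loads $f_k$. ∎

The functional (2.4) satisfies these hypotheses.

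### 4.2 First Order Optimality Conditions

A *regular variation* is a triple $(z,\eta,v)\in Y_0\times E\times U$ with $Lz+\eta=v$. Then $z_\nu\in D$, by Lemma 3.4. For a feasible pair with gap $g$ and contact force $\lambda$, define the cones
$$\begin{aligned}
\mathcal C_g&=\{z_\nu: z\in Y_0,\ Lz\in U,\ \lambda\perp z,\ z_\nu\le cg\text{ for some }c>0\}\subset D,\\
\mathcal C_\lambda&=\{\eta\in E:\eta g=0,\ c\lambda+\eta\ge0\text{ for some }c>0\}.
\end{aligned}$$

**Theorem 4.2** (First Order Optimality Conditions). *Let Assumption 2.1 hold. Let $\bar x=(\bar y,\bar u)$ be a local minimizer of (2.3) with gap $g$ and contact force $\lambda$, and let $J$ be Gâteaux differentiable at $\bar x$. Then there are unique $p\in U$, $p_\Gamma\in E^*$ and $\mu\in D^*$ with*
$$\partial_uJ(\bar x)+p=0, \tag{4.1a}$$
$$\partial_yJ(\bar x)z+\langle\mu,z_\nu\rangle-(p,v)_U+\langle p_\Gamma,\eta\rangle=0\quad\text{for all regular variations }(z,\eta,v). \tag{4.1b}$$
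*They satisfy*
$$\langle\mu,\zeta\rangle\le0\quad\text{for all }\zeta\in\mathcal C_g, \tag{4.1c}$$
$$\langle p_\Gamma,\eta\rangle\le0\quad\text{for all }\eta\in\mathcal C_\lambda, \tag{4.1d}$$
$$\lim_{\varepsilon\to0}\Big(\langle\mu,\rho_\varepsilon*(\phi g)\rangle-\langle p_\Gamma,\rho_\varepsilon*(\phi\lambda)\rangle\Big)=0\quad\text{for all }\phi\in C_c^\infty(\Sigma). \tag{4.1e}$$

*Proof.* Define $p$ by (4.1a) and write $J'(z,v)=\partial_yJ(\bar x)z-(p,v)_U$. If $Lz+\eta=v$, then the pair $\bar x+s(z,v)$ has gap $g-sz_\nu$ and contact force $\lambda+s\eta$.

Suppose first that $z_\nu=0$ and $\eta=0$. By (2.2), this pair is feasible for all $s\in\mathbb R$, so $J'(z,v)=0$. Therefore $J'$ depends on a regular variation only through $(z_\nu,\eta)$.

For $\eta\in E$, let $z^\eta$ be the lifting of the traction $-\eta\nu$. Then $(z^\eta,\eta,Lz^\eta+\eta)$ is a regular variation with $z^\eta_\nu=0$. We set
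$$\langle p_\Gamma,\eta\rangle=-J'(z^\eta,Lz^\eta+\eta),\qquad\langle\mu,z_\nu\rangle=-J'(z,Lz)\quad\text{for }z\in Y_0,\ Lz\in U.$$
Both functionals are well defined. They are continuous by Lemma 3.4 and the boundedness of $L^{-1}$. Each regular variation is a sum of variations of these two types. This proves (4.1b) and uniqueness.

If $z_\nu\in\mathcal C_g$ and $\eta=0$, then (2.2) persists for small $s>0$. The same is true if $z_\nu=0$ and $\eta\in\mathcal C_\lambda$. In both cases $J'(z,v)\ge0$, which gives (4.1c) and (4.1d).

Finally, take $(z,v)$ from Lemma 3.5. The pair $\bar x+s(z,v)$ has gap $(1+s\phi)g$ and contact force $(1+s\phi)\lambda$. It is feasible whenever $|s|\|\phi\|_\infty\le1$, so $J'(z,v)=0$. The triples
$$\big(\rho_\varepsilon*z,\ \rho_\varepsilon*(\phi\lambda),\ \rho_\varepsilon*v\big)$$
are regular variations, and $(\rho_\varepsilon*z,\rho_\varepsilon*v)\to(z,v)$ in $Y\times U$. Inserting them into (4.1b) and letting $\varepsilon\to0$ proves (4.1e). ∎

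The proof also applies if the states are restricted to $\ddot y\in\mathcal F$, as in the continuous model of [14]. All variations used above preserve that class.

### 4.3 Discussion of the Optimality Conditions

Conditions (4.1b)–(4.1d) imply $J'(z,v)\ge0$ whenever $z_\nu\in\mathcal C_g$ and $\eta\in\mathcal C_\lambda$. Such a direction may open the gap and add a contact force at the same place, so it need not be feasible. Stationarity with respect to these relaxed directions is what characterizes strong stationarity in [17].

**Adjoint boundary conditions.** Let $\mathcal A=\{g=0\}\subset\Sigma$ be the contact set. It is relatively closed by Lemma 3.3.

**Corollary 4.3** (Local Form). *In the situation of Theorem 4.2, the distributions $\mu$ and $p_\Gamma$ on $\Sigma$ have the following properties.*

1. *$\mu=0$ on $\Sigma\setminus\mathcal A$, and $\mu$ is a nonnegative Radon measure on $\Sigma\setminus\operatorname{supp}\lambda$.*
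2. *$p_\Gamma$ is a nonpositive Radon measure on $\operatorname{int}\mathcal A$. There, $\lambda p_\Gamma=0$ in the sense that $\langle p_\Gamma,\rho_\varepsilon*(\phi\lambda)\rangle\to0$ for all $\phi\in C_c^\infty(\operatorname{int}\mathcal A)$.*
3. *$p_\Gamma=0$ on each open set $O$ on which $\lambda$ dominates a positive multiple of the surface measure of $\Sigma$.*

*Proof.* The cone $\mathcal C_g$ contains $C_c^\infty(\Sigma\setminus\mathcal A)$ and all nonpositive elements of $C_c^\infty(\Sigma\setminus\operatorname{supp}\lambda)$. The cone $\mathcal C_\lambda$ contains all nonnegative $\eta\in E$ supported in $\mathcal A$. Together with (4.1e), this proves parts 1 and 2.

For part 3, note that $O\subset\operatorname{int}\mathcal A$. Let $\lambda\ge c>0$ on $O$ and $0\le\phi\in C_c^\infty(O)$. Then $\rho_\varepsilon*(\phi\lambda-c\phi)\in\mathcal C_\lambda$ for small $\varepsilon$, so
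$$0\ge c\langle p_\Gamma,\rho_\varepsilon*\phi\rangle\ge\langle p_\Gamma,\rho_\varepsilon*(\phi\lambda)\rangle\to0 .\qquad∎$$

These are the counterparts of the boundary conditions in [14, Sec. 4.5]: sliding under strong contact, two sign conditions under weak contact, and a free boundary away from contact. Relation (4.1e) states $g\mu=\lambda p_\Gamma$ on all of $\Sigma$, including $\partial\mathcal A$. On thin parts of $\mathcal A$ that support no element of $E$, we obtain no sign for $p_\Gamma$.

The next observation identifies $p_\Gamma$ as the normal trace of $p$.

**Proposition 4.4** (Consistency). *If $p\in L^2(I,V)$ in Theorem 4.2, then $p_\Gamma=p_\nu$ as distributions on $\Sigma$.*

*Proof.* Let $\eta\in C_c^\infty(\Sigma)$, and let $m$ be the function from the proof of Lemma 3.4 for $\xi=-\eta\nu$. Extend $m$ smoothly into $\Omega$. With $d=\operatorname{dist}(\cdot,\Gamma)$ and a cutoff $\chi$ equal to one near zero, $z_\varepsilon=-\chi(d/\varepsilon)\,d\,m$ is also a lifting. It tends to zero in $C^2(\bar I,V)$. Hence $Lz_\varepsilon+\eta\to\eta$ in $\mathcal F$, and (4.1b) gives $\langle p_\Gamma,\eta\rangle=\int_\Sigma\eta p_\nu$. ∎

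### 4.4 Adjoint States of Finite Energy

The time discrete proof obtains the regularity of $p$ from Lipschitz continuity of the solution operator. A one-sided bound on the optimal value suffices, and such a bound holds on a dense set of loads. This is Clarke's idea of calmness. We use the following density theorem [7, Ch. 1, Thm. 3.1]: a real valued lower semicontinuous function on a Hilbert space has a proximal subgradient at a dense set of points. Assumption 2.1 is not needed here.

**Theorem 4.5** (Dense Set of Loads). *Let $J$ be Gâteaux differentiable and satisfy the hypotheses of Theorem 4.1. For all $f$ in a dense subset of $\mathcal F$, every global minimizer $\bar x$ has an adjoint state $p=-\partial_uJ(\bar x)\in L^2(I,V)$, and*
$$p(t)\in T_K(\bar y(t))\ \text{ for a.e. }t,\qquad\langle\eta,p\rangle=0\ \text{ for all }\eta\in\mathcal F\text{ with }0\le\eta\le\lambda .$$
*The multiplier $\mu=L^*p-\partial_yJ(\bar x)\in W^*$ satisfies $\langle\mu,z\rangle\le0$ for all $z\in W$ with $\lambda\perp z$ and $z_\nu\le cg$ for some $c>0$. If $\ddot{\bar y}\in\mathcal F$, one may take $\eta=\lambda$.*

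*Proof.* By Theorem 4.1 and the density theorem, there is a dense set of $f$ for which
$$\operatorname{val}(f+r)\ge\operatorname{val}(f)-C\|r\|_{\mathcal F}\quad\text{for all small }r,$$
with $C$ depending on $f$. Fix such an $f$.

Let $z\in W$ and $\eta\in\mathcal F$ be such that $\bar y+sz$ and $\lambda+s\eta$ satisfy (2.2) for small $s>0$. For any $v\in U$, the pair $\bar x+s(z,v)$ is feasible for the load $f+s(Lz+\eta-v)$. Thus
$$\partial_yJ(\bar x)z-(p,v)_U\ge-C\|Lz+\eta-v\|_{\mathcal F}.$$
Taking $z=0$ and $\eta=0$ shows that $p\in\mathcal F^*=L^2(I,V)$. Since $U$ is dense in $\mathcal F$, we may let $v\to Lz+\eta$ and obtain
$$\langle\mu,z\rangle+\langle\eta,p\rangle\le0 .$$
The choice $\eta=0$ gives the assertion on $\mu$. The choices $(0,\pm\eta)$ with $0\le\eta\le\lambda$ give $\langle\eta,p\rangle=0$.

Let $\Pi$ denote metric projections in $V$. Define $\eta(t)\in V^*$ as the Riesz image of $p(t)-\Pi_{T_K(\bar y(t))}p(t)$. It is measurable, because
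$$\Pi_{T_K(y)}p=\lim_{k\to\infty}k\big(\Pi_K(y+p/k)-y\big).$$
It lies in the normal cone to $K$ at $\bar y(t)$, so $(0,\eta)$ is admissible above. Hence $\|\eta\|_{\mathcal F}^2=\langle\eta,p\rangle\le0$, and $p(t)\in T_K(\bar y(t))$ almost everywhere. ∎

## 5 An Adjoint State of Infinite Energy

We now show that Theorem 4.5 does not extend to all loads. The body in the example touches the obstacle at a single instant, and the multiplier is a Cantor measure at that instant.

### 5.1 Setting

Let $\Omega=\{\frac12<|x|<1\}\subset\mathbb R^2$, with polar coordinates $(r,\beta)$. The inner circle is $\Gamma_D$ and the outer circle is $\Gamma_C$. Let $T=2$, $\nu=\mathbf n$, $\psi=1$ and
$$a(y,w)=b(y,w)=\int_\Omega\nabla^{\rm sym}y:\nabla^{\rm sym}w,\qquad\|w\|_V^2=a(w,w).$$
The associated self-adjoint operator $A$ on $H$ has domain contained in $H^2$. Put
$$\Psi=(1-4(1-r)^2)\frac xr,\qquad\bar y=t(2-t)\Psi,\qquad y_{ini}=0,\qquad v_{ini}=2\Psi .$$
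The field $\Psi$ is traction free on $\Gamma_C$, so $A\Psi$ and $L\bar y$ are smooth volume forces. The state $\bar y$ belongs to $S(L\bar y)$, with gap $(1-t)^2$ and zero contact force.

The following construction is classical, cf. [5].

**Lemma 5.1** (Cantor Measure). *There is a probability measure $\mu_0$ on $\Gamma_C$ that gives mass at most $C/\log(1/l)$ to each arc of length $l\le\frac12$, and whose Fourier coefficients satisfy $\sum_{k\ge1}|\hat\mu_k|^2/k=\infty$.*

*Proof.* Let $l_j=4^{-2^j}$. Start with an arc of length $l_0$. In each arc of generation $j$, keep the two end arcs of length $l_{j+1}$. Give mass $2^{-j}$ to each arc of generation $j$.

An arc of length $l\in(l_{j+1},l_j]$ meets at most one arc of generation $j$. This gives the mass bound.

The series is a positive multiple of the logarithmic energy of $\mu_0$. Pairs of points that first separate in generation $j+1$ contribute at least $2^{-j-1}\log(1/l_j)=\log2$ to this energy, for every $j$. ∎

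### 5.2 Response to Boundary Forces

Let $G(t,\omega)$, $\omega>0$, solve
$$\dot G+\omega G+\omega\int_0^tG=1,\qquad G(0)=0 .$$
Then $(L^{-1}F)(t)=\int_0^tG(t-t',A)F(t')\,dt'$. Variation of constants gives $\omega|G|\le(1-e^{-\omega t})(1+\int_0^t\omega|G|)$. By Gronwall's lemma,
$$\omega|G(t,\omega)|\le C\min(\omega t,1)\qquad(0\le t\le2). \tag{5.1}$$
In particular, $\|(L^{-1}v)(1)\|_{H^2}\le C\|v\|_U$. There is therefore a $p_0\in U$ with
$$(p_0,v)_U=\int(L^{-1}v)_\nu(1)\,d\mu_0\qquad\text{for all }v\in U .$$

We complexify all spaces and write $\langle k\rangle=1+|k|$. Let $V_k\subset V$ consist of the fields whose polar components are $e^{ik\beta}$ times functions of $r$. By rotational symmetry, these spaces are mutually orthogonal and are preserved by $G(t,A)$.

Let $\ell_k\in V^*$ be the traction $e^{ik\beta}\nu$, and put $P_k(t)=G(t,A)\ell_k\in V_k$. Then $(P_k(t))_\nu=m_k(t)e^{ik\beta}$, where $m_k=m_{-k}$ is real and continuous with $m_k(0)=0$. For $F\in\mathcal F$, self-adjointness gives
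$$\int_{\Gamma_C}(L^{-1}F)_\nu(1)\,e^{-ik\beta}\,d\beta=\int_0^1\langle F(t),P_{-k}(1-t)\rangle\,dt, \tag{5.2}$$
with the bilinear pairing on the right.

**Lemma 5.2** (Kernel Estimates). *For $N\ge2$, $0\le t\le1$ and $0<|\beta|\le\pi$, the kernel $\kappa_N(t,\beta)=\sum_{|k|\le N}m_k(t)e^{ik\beta}$ satisfies*
$$|\kappa_N(t,\beta)|\le C\min\big(\log N,\ t^{1/12}/|\beta|\big).$$
*Moreover, $p_0\notin L^2(I,H^1(\Omega)^2)$.*

*Proof.* For $w\in V_k$, the trace inequality and the angular derivative give
$$\|w_\nu\|_\infty^2\le C\|w\|\|w\|_V,\qquad\langle k\rangle\|w\|\le C\|w\|_V. \tag{5.3}$$
Thus $\|\ell_k\|_{V^*}\le C\langle k\rangle^{-1/2}$. Testing with $r^{|k|}e^{ik\beta}\Psi$ gives a matching lower bound. From (5.1) and (5.3),
$$\|P_k\|_V\le C\langle k\rangle^{-1/2},\qquad\|P_k\|\le C\min(t^{1/2},\langle k\rangle^{-3/2}),\qquad|m_k|\le C\min(t^{1/4},\langle k\rangle^{-1}).$$
The last estimate gives $|\kappa_N|\le C\log N$.

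Put $\tilde P_k=P_k+\int_0^tP_k$, so that $\dot P_k+A\tilde P_k=\ell_k$. The difference $\Delta=e^{i\beta}P_k-P_{k+1}\in V_{k+1}$ satisfies $\Delta(0)=0$ and
$$(\dot\Delta,w)+a\Big(\Delta+\int_0^t\Delta,w\Big)=a(e^{i\beta}\tilde P_k,w)-a(\tilde P_k,e^{-i\beta}w)\qquad(w\in V_{k+1}),$$
with sesquilinear forms. The products of two gradients cancel on the right. The right side is therefore bounded by
$$C\big(\|\tilde P_k\|\|w\|_V+\|\tilde P_k\|_V\|w\|\big)\le C\langle k\rangle^{-3/2}\|w\|_V .$$
Testing with $\Delta$ and integrating in time gives $\|\int_0^t\Delta\|_V\le C\langle k\rangle^{-3/2}$. We move that term to the right, test with $\Delta$ again and use (5.3):
$$\tfrac d{dt}\|\Delta\|^2+c\langle k\rangle^2\|\Delta\|^2\le C\langle k\rangle^{-3}.$$
Hence $\|\Delta\|\le C\langle k\rangle^{-5/2}$. Since also $\|\Delta\|_V\le C\langle k\rangle^{-1/2}$, (5.3) yields $|m_{k+1}-m_k|\le C\langle k\rangle^{-3/2}$. Summation by parts now gives
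$$|1-e^{i\beta}|\,|\kappa_N|\le Ct^{1/4}+C\sum_k\min(t^{1/4},\langle k\rangle^{-3/2})\le Ct^{1/12}.$$

For the last assertion, multiply $\dot P_k+A\tilde P_k=\ell_k$ by $1-t$ and integrate over $(0,1)$. This gives $\|\ell_k\|_{V^*}\le C\|P_k\|_{L^2(0,1;V)}$. By (5.2), the $k$-th angular mode of $p_0(t)$ is $\hat\mu_kP_k(1-t)$ for $t<1$. The modes are orthogonal in $H^1$, so
$$\|p_0\|_{L^2(I,H^1)}^2\ge c\sum_k|\hat\mu_k|^2/\langle k\rangle=\infty .\qquad∎$$

### 5.3 The Minimizer

The next estimate is the core of the example. It bounds the gain from any nearby solution by the total contact impulse, up to a quadratic error. Fix a nonnegative $\theta_0\in C_c^\infty(I)$ with $\theta_0=1$ on $[\frac12,\frac32]$.

**Lemma 5.3** (Impulse Estimate). *There are $M,C,s_0>0$ with the following property. Let $\|v\|_U\le1$, and let $y\in S(L\bar y+v)$ have contact force $\lambda$. If $s=\|y-\bar y\|_U\le s_0$, then*
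$$(p_0,v)_U\le M\langle\lambda,\theta_0\Psi\rangle+Cs^2 .$$

*Proof.* Put $z=y-\bar y$, so that $Lz+\lambda=v$. If $s=0$, then $v=0$ and $\lambda=0$. Assume $s>0$.

By Lemmas 3.1 and 3.3, $z$ is bounded in $Y$, and $z(t)$ is bounded in $H^2$ near $\Gamma_C$, uniformly in $t$, $v$ and $y$. We have $\|z(t)\|^2\le2s\|\dot z\|_U\le Cs$. Interpolation through $H^{7/4}$ gives $\|z_\nu\|_{L^\infty(\Sigma)}\le Cs^{1/16}$.

The gap of $y$ is $(1-t)^2-z_\nu$. For small $s_0$, the measure $\lambda$ is therefore supported in
$$|1-t|\le\tau:=s^{1/33}\le\tfrac12 .$$
In particular, $\langle\lambda,\theta_0\Psi\rangle=\lambda(\Sigma)$.

Let $d=L^{-1}v-z\in Y_0$, so that $Ld=\lambda$. Non-penetration at $t=1$ means $z_\nu(1)\le0$. Hence
$$(p_0,v)_U\le\int d_\nu(1)\,d\mu_0 .$$
The trace $d_\nu(1)$ is bounded in $H^{3/2}(\Gamma_C)$. Its Fourier partial sum of order $N=\lceil s^{-2}\rceil$ thus approximates it uniformly with error at most $C/N\le Cs^2$.

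Apply (5.2) to $F=\rho_\varepsilon*\lambda\in\mathcal F$, for which $L^{-1}F=\rho_\varepsilon*d$, and let $\varepsilon\to0$. The partial sum equals
$$\frac1{2\pi}\int_{\{t<1\}}\kappa_N(1-t,\beta-\beta')\,d\lambda(t,\beta').$$
Integrate it against $\mu_0$, splitting at angular distance $\tau^{1/12}$ from $\beta'$. Lemmas 5.1 and 5.2 bound the result by
$$C\Big(1+\frac{\log N}{\log(1/\tau)}\Big)\lambda(\Sigma).$$
The quotient of the logarithms is bounded independently of $s$, which proves the claim. ∎

**Theorem 5.4** (Failure of Finite Energy). *In the setting of Section 5.1, let $\alpha>0$. There are a smooth $y_d$ and a volume force $f\in U$ such that (2.3) with the tracking functional (2.4) has a unique global minimizer $(\bar y,\bar u)$, with $\bar y=t(2-t)\Psi$. Assumption 2.1 holds, but*
$$p=-\alpha\bar u\notin L^2(I,H^1(\Omega)^2).$$
*The multiplier of Theorem 4.2 is $\langle\mu,\zeta\rangle=\delta\int\zeta(1,\cdot)\,d\mu_0$ for some $\delta>0$.*

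*Proof.* Put $q=\ddot\theta_0\Psi+(\theta_0-\dot\theta_0)A\Psi$. Then $\langle Lz,\theta_0\Psi\rangle=(z,q)_U$ for all $z\in Y$. For $\delta>0$, define
$$y_d=\bar y+\delta Mq,\qquad\bar u=\frac\delta\alpha\big(M\theta_0\Psi-p_0\big),\qquad f=L\bar y-\bar u .$$
The pair $(\bar y,\bar u)$ is feasible. Let $(\bar y+z,\bar u+v)$ be any feasible pair, with contact force $\lambda=v-Lz$, and put $s=\|z\|_U$. Its cost exceeds $J(\bar y,\bar u)$ by
$$\tfrac12s^2+\tfrac\alpha2\|v\|_U^2+\delta\Lambda,$$
where
$$\Lambda=M\big((v,\theta_0\Psi)_U-(z,q)_U\big)-(p_0,v)_U=M\langle\lambda,\theta_0\Psi\rangle-(p_0,v)_U .$$

If $s\le s_0$ and $\|v\|_U\le1$, Lemma 5.3 gives $\Lambda\ge-Cs^2$. Otherwise,
$$|\Lambda|\le C(s+\|v\|_U)\le C'(s^2+\|v\|_U^2).$$
The constants do not depend on $\delta$. For small $\delta$, the excess cost is therefore at least $\frac14s^2+\frac\alpha4\|v\|_U^2$. So $(\bar y,\bar u)$ is the unique global minimizer.

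By Lemma 5.2, $p=\delta(p_0-M\theta_0\Psi)$ is not in $L^2(I,H^1)$. Finally, if $Lz=v\in U$, then $J'(z,v)=-\delta(p_0,v)_U=-\delta\int z_\nu(1)\,d\mu_0$. This identifies $\mu$. ∎

Since $\bar y$ is smooth, the example persists if the state space is restricted to $\ddot y\in\mathcal F$. It also shows that no sequence of time discrete controls converging weakly to $\bar u$ can be bounded in $L^2(I,H^1)$. A limit passage in [14, Thm. 4.24] based on such a bound cannot reach this minimizer.

## 6 Conclusion and Outlook

For a smooth contact boundary and regular data, both sign conditions of strong stationarity hold in continuous time at every local minimizer, in the form (4.1). No solution operator is needed to derive them. The energy regularity of the adjoint state behaves differently: it holds at global minimizers for a dense set of loads, but it can fail for a tracking functional with a smooth optimal state.

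The load in our example is itself not in $L^2(I,H^1)$, and we do not know whether smooth loads force a finite energy adjoint state for (2.4). Sign information on thin parts of the contact set and the convergence of time discrete minimizers also remain open.
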